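\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,upgreek,enumerate}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The exact exponential rate of inhomogeneous perturbation bounds for non-degenerate random walks with drift in the quarter plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stationary performance of a nearest-neighbor random walk in the quarter plane can be bounded by changing the boundary rates, state by state, so that the stationary distribution becomes a sum of $K$ geometric terms. Bai and Goseling gave such a construction with an error bound, and left the optimal choice of the terms open.

This problem is solved on the exponential scale for irreducible, positive recurrent walks whose interior rates have non-zero drift and define an irreducible walk on $\mathbb Z^2$. If the rates into the interior differ from the interior rates, the sum is given separate coefficients on the boundary and one extra term on each axis. The $K$-th root of the best error bound, taken uniformly over rewards of a given polynomial growth, converges to a number $e^{-\kappa}<1$. No choice of $K$ terms has a better rate, even for the true error in total variation. The exponent $\kappa$ solves a max-min problem for the Green function of an annulus, and it is finite unless the stationary generating function is rational. For the symmetric walk with joint departures, $\kappa$ is found as an explicit function of the modulus of this annulus.
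\end{abstract}

\section{Introduction}

Let $R$ be a continuous-time random walk on $S=\{0,1,2,\dots\}^2$ with nearest-neighbor transitions, whose rates are constant in the interior and on each axis. Let $\pi$ be its stationary distribution. For a reward $F:S\to[0,\infty)$, we want to bound
\[
\mathcal F=\sum_{n\in S}\pi(n)F(n)\qquad\text{in terms of}\qquad\bar{\mathcal F}=\sum_{n\in S}\bar\pi(n)F(n).
\]
Here $\bar\pi$ is the stationary distribution of a perturbed walk $\bar R$ that differs from $R$ only on the boundary. It is required to be a sum of geometric terms,
\begin{equation}\label{eq:sum}
\bar\pi(n_1,n_2)=\sum_{k=1}^Kc_k\rho_k^{n_1}\sigma_k^{n_2},\qquad c_k\in\mathbb R,\quad(\rho_k,\sigma_k)\in(0,1)^2,
\end{equation}
each of which solves the interior balance equation. The Markov reward approach of van Dijk~\cite{vD} bounds $|\bar{\mathcal F}-\mathcal F|$ through the change in the rates and the so-called bias terms.

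Goseling, Boucherie and van Ommeren~\cite{GBO} used one term, and Chen, Boucherie and Goseling~\cite{CBG} used pairwise-coupled terms. Bai and Goseling~\cite{BG} removed the coupling by letting the boundary rates depend on the state. Their main results, Theorems~3.1 and~4.2 of~\cite{BG}, construct $\bar R$ for a given sum and evaluate the error bound, assuming polynomial bounds on the bias terms. These results do not say whether the bound can be made small, and in some of the experiments of~\cite{BG} two terms do worse than one. The optimization over $(\rho_k,\sigma_k)$ and $c_k$ is posed there as future work. It is the subject of this paper.

Subsequent work has treated other parts of the method. The linear programs of~\cite{GBO} are extended to networks in~\cite{BG18}, and quadratic and geometric bounds on the bias terms are proved in~\cite{BG19} under a negative drift condition. Exact expansions in geometric terms are available for special walks~\cite{AD,AWZ,CBG}. The closest convergence result that we know is by Masuyama, Sakuma and Kobayashi~\cite{MSK}. Under additional conditions on the boundary drifts, they truncate one coordinate and bound the error by a quantity that decays exponentially in the truncation level. Their approximation is matrix-geometric and changes the walk in the interior.

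We assume that $R$ is irreducible and positive recurrent, and that the interior rates have non-zero drift and define an irreducible walk on $\mathbb Z^2$. If the rates into the interior equal the interior rates, then~\eqref{eq:sum} is used on all of $S$, as in~\cite{BG}. Otherwise the sum gets separate coefficients on the boundary and one extra term on each axis. Our contributions are the following.
\begin{itemize}
\item Perturbed walks are constructed whose error bound decays exponentially in $K$, for all rewards of polynomial growth. Their rates are non-negative and bounded uniformly in $K$. No assumption on the bias terms is needed.
\item The best exponent $\kappa$ is determined (Theorem~\ref{thm:main}). It is also the exponent of the best $K$-term approximation of $\pi$ in total variation. Hence neither the positivity of $\bar\pi$ nor the Markov reward estimate costs anything on this scale.
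\item For terms chosen almost arbitrarily from a compact set, coefficients with an exponentially small, explicit error bound are obtained from a finite linear system that does not involve $\pi$ (Corollary~\ref{cor:ls}). These sums need not be positive.
\end{itemize}

The proofs use Malyshev's contour integrals and meromorphic continuation on the kernel curve~\cite{FIM,Mal}. They also use two classical ideas from approximation theory. One is to measure interpolation errors by potentials~\cite{Wal}. The other is the duality between quadrature errors and Blaschke products from optimal recovery~\cite{FM,MR}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:pert} constructs the perturbed walk, and Section~\ref{sec:bound} gives the error bounds. Their decay rate is determined in Section~\ref{sec:rate}. Section~\ref{sec:ex} treats the example of~\cite{BG}, and Section~\ref{sec:disc} discusses the limitations.

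\section{Model and problem formulation}\label{sec:model}

As in~\cite{BG}, the rate from $n$ to $n+(i,j)$, $i,j\in\{-1,0,1\}$, is $q_{i,j}(n)$. It equals $q_{i,j}$ in the interior $S_4=\{1,2,\dots\}^2$, $h_{i,j}$ on the horizontal axis, $v_{i,j}$ on the vertical axis and $r_{i,j}$ at the origin. The entry with index $(0,0)$ is minus the total rate. Let $L$ be the generator, $\partial S=S\setminus S_4$ and $|n|=n_1+n_2$. The drifts are $d=\sum(i,j)q_{i,j}$, $d^h=\sum(i,j)h_{i,j}$ and $d^v=\sum(i,j)v_{i,j}$. The following assumptions hold throughout.
\begin{enumerate}[({A}1)]
\item $R$ is irreducible and positive recurrent.
\item The walk on $\mathbb Z^2$ with rates $q_{i,j}$ is irreducible.
\item $d\neq0$.
\end{enumerate}
Given irreducibility, (A2) and (A3), positive recurrence is equivalent to the following conditions~\cite[Lemma~1]{KM}: $\min(d_1,d_2)<0$,
\begin{equation}\label{eq:stab}
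d_1d_2^h<d_2d_1^h\ \text{ if }d_2<0,\qquad d_1^h<0\ \text{ if }d_2^h=0,
\end{equation}
and the analogue of~\eqref{eq:stab} with the two axes exchanged.

Define
\[
P(\rho,\sigma)=\sum_{i,j}q_{i,j}\rho^{1-i}\sigma^{1-j},\qquad Q=\{p\in(0,1)^2\mid P(p)=0\}.
\]
For $p=(\rho,\sigma)$ write $p^n=\rho^{n_1}\sigma^{n_2}$. If $p\in Q$, then $p^n$ solves the interior balance equation.

The convex polynomial $h_{-1,0}\rho^2+h_{0,0}\rho+h_{1,0}$ is non-negative at $0$ and equals $-d_2^h$ at $1$. If $d_2^h=0$, its slope at $1$ is $-d_1^h>0$. So it has exactly one root $\rho_0\in[0,1)$, and it is negative on $(\rho_0,1)$. Define $\sigma_0$ in the same way from the vertical axis.

A \emph{$K$-term sum of type $\ell\in\{0,1\}$} is a function $\bar\pi:S\to\mathbb R$ that has the form~\eqref{eq:sum} for $n_1,n_2\ge\ell$, with \emph{nodes} $(\rho_k,\sigma_k)\in Q$. For $\ell=1$, the value at the origin is free, and on the axes
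\[
\bar\pi(n_1,0)=\sum_{k=0}^Kc_k'\rho_k^{n_1-1},\qquad\bar\pi(0,n_2)=\sum_{k=0}^Kc_k''\sigma_k^{n_2-1},\qquad n_1,n_2\ge1,
\]
with real coefficients and $0^0=1$.

Call $R$ \emph{matched} if $h_{i,1}=q_{i,1}$ and $v_{1,j}=q_{1,j}$ for all $i,j$, and $r_{1,1}=q_{1,1}$. The construction in~\cite{BG} uses type $0$ and imposes these equalities on $\bar R$. For an unmatched $R$, part of its perturbation therefore does not depend on the chosen terms. Type $1$ is introduced to cover such walks. From now on,
\begin{equation}\label{eq:type}
\text{either }\ell=1,\quad\text{or }\ell=0\text{ and }R\text{ is matched},
\end{equation}
and all $K$-term sums are of type $\ell$.

A \emph{perturbed walk} $\bar R$ is an irreducible nearest-neighbor chain on $S$ whose rates $\bar q_{i,j}(n)$ are bounded and equal $q_{i,j}$ on $S_4$. Its generator is $\bar L$. Fix an integer $s\ge0$. The rewards considered are all $F$ with $0\le F(n)\le(1+|n|)^s$. We address two problems.
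\begin{enumerate}
\item Find perturbed walks whose stationary distributions are $K$-term sums and whose error bounds tend to zero as $K\to\infty$.
\item Find the best possible rate of this convergence.
\end{enumerate}
The letters $C$ and $c$ denote positive constants that do not depend on $K$ or $n$. The circle constant is written $\uppi$.

\section{Inhomogeneous perturbed random walk}\label{sec:pert}

The \emph{defect} of a $K$-term sum $\bar\pi$ is $e=\bar\pi L$. It is summable, has total sum zero, and vanishes if $n_1,n_2\ge2$. For $n$ in the layer $T=\{n\in S\mid\min(n_1,n_2)=1\}$, put
\[
\psi_{\bar\pi}(n)=-\sum_{m\in S_4}\bar\pi(m)L(m,n).
\]
This is the flow that $n$ must receive from $\partial S$ to be in balance. Under the rates of $R$ it receives $\psi_{\bar\pi}(n)+e(n)$. Let $n^\circ=(n_1,0)$ if $n_2=1$, and $n^\circ=(0,n_2)$ otherwise.

\begin{theorem}\label{thm:constr}
Let the $K$-term sum $\bar\pi$ be a strictly positive probability distribution with $\psi_{\bar\pi}>0$ on $T$. Change the rates of $R$ in two steps.
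\begin{enumerate}
\item Let $n\in T$. If $e(n)>0$, multiply all rates from $\partial S$ to $n$ by $\psi_{\bar\pi}(n)/(\psi_{\bar\pi}(n)+e(n))$. If $e(n)<0$, add $|e(n)|/\bar\pi(n^\circ)$ to the rate from $n^\circ$ to $n$. Let $e'$ be the defect of $\bar\pi$ under the new rates.
\item For $n_1\ge1$, let $J_h(n_1)=\sum_{m\ge n_1}e'(m,0)$. If $J_h(n_1)\ge0$, add $J_h(n_1)/\bar\pi(n_1,0)$ to the rate from $(n_1,0)$ to $(n_1-1,0)$. Otherwise add $|J_h(n_1)|/\bar\pi(n_1-1,0)$ to the opposite rate. Treat the vertical axis likewise, with $J_v(n_2)=\sum_{m\ge n_2}e'(0,m)$.
\end{enumerate}
The resulting rates are non-negative, define an irreducible chain, and satisfy $\bar\pi\bar L=0$.

Suppose in addition that $|e(m,j)|\le\delta a^m$ and $|e(j,m)|\le\delta b^m$ for $j=0,1$ and $m\ge0$, where $a,b\in(0,1)$. Then, with $C$ depending only on $a$ and $b$,
\begin{equation}\label{eq:flow}
\bar\pi(n)\sum_{(i,j)\ne(0,0)}|\bar q_{i,j}(n)-q_{i,j}(n)|\le C\delta a^{n_1}b^{n_2},\qquad n\in\partial S.
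\end{equation}
\end{theorem}

\begin{proof}
No rate becomes negative and positive rates stay positive, so irreducibility is kept. After Step~1, each $n\in T$ receives the flow $\psi_{\bar\pi}(n)$ from $\partial S$. Hence $e'=0$ on $S_4$. The flows into $n$ have changed by $|e(n)|$ in total. Thus $e'$ is summable, $\sum e'=0$, and $|e'(m)-e(m)|$ is, for $m\in\partial S$, at most the sum of $|e|$ over the neighbors of $m$ in $T$.

Step~2 adds a net flow $J_h(n_1)$ from $(n_1,0)$ to $(n_1-1,0)$. The defect at $(n_1,0)$ becomes $e'(n_1,0)-J_h(n_1)+J_h(n_1+1)=0$, and the vertical axis is symmetric. At the origin it becomes $e'(0,0)+J_h(1)+J_v(1)=\sum e'=0$.

Under the additional hypothesis, $|e'(n_1,0)|$ and then $|J_h(n_1)|$ are at most $C\delta a^{n_1}$. The same holds with $b$ on the vertical axis. Adding the changes of both steps gives~\eqref{eq:flow}.
\end{proof}

For $\ell=0$ we have $e=0$ on $T$, and only Step~2 acts. The net extra flow over each edge of an axis is then forced by the balance equations. In~\cite{BG} it is produced with one of the two rates held constant along the axis. Step~2 produces it with the least total change of flow.

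\section{Error bounds on the stationary performance}\label{sec:bound}

\subsection{Markov reward approach}

Let $\mathbf P=I+L/\gamma$, where $\gamma$ exceeds all total rates of $R$. The next lemma is a standard Lyapunov argument; compare~\cite{BG19,MSK}. It is included because we need it under (A1)--(A3) alone.

\begin{lemma}\label{lem:bias}
We have $\pi(n)\le Ce^{-c|n|}$. For every reward $F$, the series $\phi_F=\gamma^{-1}\sum_{t\ge0}(\mathbf P^tF-\mathcal F)$ converges and solves $L\phi_F=\mathcal F-F$. Moreover $|\phi_F(n)|\le C(1+|n|)^{s+1}$, with $C$ independent of $F$.
\end{lemma}

\begin{proof}
By symmetry, assume $d_2<0$. Let $\xi=(1,\alpha)$, with $\alpha$ slightly larger than $-d_1/d_2$. By~\eqref{eq:stab}, $\xi\cdot d<0$ and $\xi\cdot d^h<0$. If $d_1<0$, define $\zeta=(\alpha',1)$ symmetrically; then $\alpha,\alpha'<0$ and $\alpha\alpha'<1$. If $d_1\ge0$, then $\alpha>0$, and we take $\zeta=(-N,\alpha+1)$ with $N$ large. In both cases
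\[
\zeta\cdot d<0,\quad\zeta\cdot d^v<0,\quad\xi_1>\zeta_1,\quad\zeta_2>\xi_2,\quad\max(\xi\cdot n,\zeta\cdot n)\ge c|n|\ \text{ on }S.
\]
Let $W(n)=e^{\epsilon\xi\cdot n}+e^{\epsilon\zeta\cdot n}$ with $\epsilon>0$ small. In the interior, $L$ multiplies each summand by a negative constant. On each axis it does so for the dominant summand. Hence $LW\le-cW$ outside a finite set.

By the geometric ergodic theorem~\cite[Theorem~15.0.1]{MT}, $\sum\pi W<\infty$ and $|\mathbf P^tF(n)-\mathcal F|\le Ce^{-ct}W(n)$, uniformly in $F$. Since the steps are bounded, also $|\mathbf P^tF(n)-\mathcal F|\le C(1+|n|+t)^s$. Use the second estimate for $t$ up to a large multiple of $1+|n|$, and the first one afterwards. The equation for $\phi_F$ follows by telescoping.
\end{proof}

The bias terms are $D_{i,j}(n)=\phi_F(n+(i,j))-\phi_F(n)$. Up to the factor $\gamma$, they are the limits of the finite-horizon bias terms of~\cite{BG}. Fix $\beta>0$ and an integer $M\ge0$ such that, for all rewards and all steps within $S$,
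\begin{equation}\label{eq:bias}
|D_{i,j}(n)|\le\beta(1+|n|)^M,\qquad n\in\partial S.
\end{equation}
By Lemma~\ref{lem:bias} this is always possible with $M=s+1$.

\subsection{Derivation of the error bounds}

Part (i) below is the Markov reward bound~\cite{vD}. Theorem~4.2 of~\cite{BG} evaluates a sum of this form for the construction given there. Part (ii) does not need a perturbed walk.

\begin{theorem}\label{thm:bound}
Let $\bar\pi$ be a $K$-term sum with $\sum\bar\pi=1$ and defect $e$.
\begin{enumerate}[(i)]
\item If $\bar\pi$ is the stationary distribution of a perturbed walk $\bar R$, then
\[
|\bar{\mathcal F}-\mathcal F|\le\mathcal G(\bar R):=\beta\sum_{n\in\partial S}(1+|n|)^M\bar\pi(n)\sum_{(i,j)\ne(0,0)}|\bar q_{i,j}(n)-q_{i,j}(n)|.
\]
\item Whatever the signs of $\bar\pi$,
\[
|\bar{\mathcal F}-\mathcal F|\le\mathcal G_2(\bar\pi):=3\beta\Big(\sum_{n\in S}(1+|n|)^{2M+4}e(n)^2\Big)^{1/2}.
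\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\bar{\mathcal F}-\mathcal F=-\bar\pi L\phi_F$, and all sums converge absolutely. In case (i), this equals $\bar\pi(\bar L-L)\phi_F$, and~\eqref{eq:bias} applies.

In general it equals $-\sum e(n)(\phi_F(n)-\phi_F(0))$. Each $n\in\partial S\cup T$ is reached from the origin in $|n|$ steps that start in $\partial S$. Hence $|\phi_F(n)-\phi_F(0)|\le\beta(1+|n|)^{M+1}$. At most four such states share a value of $|n|$, so the sum of $(1+|n|)^{-2}$ over them is below $9$. The Cauchy--Schwarz inequality gives (ii).
\end{proof}

The best error bound and the best true error with $K$ terms are
\begin{align*}
E_K&=\inf\{\mathcal G(\bar R)\mid\text{the stationary distribution of $\bar R$ is a $K$-term sum}\},\\
\varepsilon_K&=\inf\{\|\pi-\bar\pi\|_1\mid\bar\pi\text{ is a $K$-term sum}\}.
\end{align*}
Indicator functions are rewards, so $\varepsilon_K\le2E_K$.

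\section{Decay rate of the error bounds}\label{sec:rate}

We first write $\pi$ as an integral of geometric terms with complex parameters. A $K$-term sum then becomes a quadrature rule for this integral, with nodes on $Q$.

\subsection{The annulus of geometric terms}

Let $\mathcal E$ be the closure of the complex curve $P=0$ in $\mathbb P^1\times\mathbb P^1$. We use two classical facts.
\begin{enumerate}[({F}1)]
\item Under (A2) and (A3), $\mathcal E$ is a smooth connected curve of genus one, and the discriminants of $P$ with respect to $\rho$ and to $\sigma$ have simple roots~\cite[Section~2.3]{FIM}.
\item The functions $\pi_h=\sum_{m\ge1}\pi(m,0)\rho^{-m}$ and $\pi_v=\sum_{m\ge1}\pi(0,m)\sigma^{-m}$, defined on the parts $|\rho|>1$ and $|\sigma|>1$ of $\mathcal E$, continue meromorphically to the universal cover, that is, along every path in $\mathcal E$~\cite[Chapter~3]{FIM}.
\end{enumerate}

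In logarithmic coordinates, $\Omega=\{p\in(0,\infty)^2\mid P(p)<0\}$ is bounded and convex, and $(1,1)$ lies on its boundary. Since $\min(d_1,d_2)<0$, it contains a point $(a_0,b_0)\in(0,1)^2$. Below, $(a,b)$ always denotes one of the points $(a_0^t,b_0^t)\in\Omega$ with $0<t\le1$. Put
\[
A_{a,b}=\{(\rho,\sigma)\in\mathcal E\mid|\rho|<a,\ |\sigma|<b\},\qquad A=\{(\rho,\sigma)\in\mathcal E\mid|\rho|<1,\ |\sigma|<1\}.
\]

\begin{lemma}\label{lem:ann}
\begin{enumerate}[(i)]
\item $A_{a,b}$ is an annulus. Its border consists of a curve $\mathcal C^+$, which $\rho$ maps bijectively to $|\rho|=a$, and a curve $\mathcal C^-$, which $\sigma$ maps bijectively to $|\sigma|=b$. They contain points $p_+=(a,b')$ and $p_-=(a',b)$ of $Q$, with $a'<a$ and $b'<b$, and
\begin{equation}\label{eq:env}
|p^n|\le\max(p_+^n,p_-^n),\qquad p\in A_{a,b},\ n\in S.
\end{equation}
\item There are $w\in(0,\infty)$ and a conformal coordinate $z$ in which $A=\{e^{-w}<|z|<e^w\}$, $Q=(e^{-w},e^w)$, and $\mathcal C^+$ surrounds $\mathcal C^-$.
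\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $(|\rho|,|\sigma|)\in\Omega$, then $|P-q_{0,0}\rho\sigma|<|q_{0,0}\rho\sigma|$. By Rouch\'e's theorem, for $|\rho|=a$ one root $\sigma$ of $P$ lies in $|\sigma|<b$, and the other one, possibly infinite, lies in $|\sigma|>b$. The smaller roots form $\mathcal C^+$. Let $b'$ be the smaller root at $\rho=a$. The same argument works with any number in $(b',b]$ in place of $b$, so $|\sigma|\le b'$ on $\mathcal C^+$. The curve $\mathcal C^-$ is obtained symmetrically, and~\eqref{eq:env} follows from the maximum principle.

The sets $|\rho|=a$ and $|\sigma|=b$ thus form four disjoint circles in $\mathcal E$. They cut $\mathcal E$ into four pieces, according to the signs of $|\rho|-a$ and $|\sigma|-b$. Each piece has two border circles, which are joined within the piece by an arc of $\partial\Omega$. Every component has a border, so each piece is connected. A piece of genus $k$ has Euler characteristic $-2k$, and these numbers add up to zero by (F1). So all four pieces are annuli.

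(ii) As $(a,b)\to(1,1)$, the curves $\mathcal C^\pm$ sweep out two collars, on which $\rho$ and $\sigma$, respectively, are conformal coordinates. So $A$ is an annulus, and neither end is a puncture. Map it to a round annulus with the collar of $\mathcal C^+$ outside. Complex conjugation of $(\rho,\sigma)$ is anticonformal and preserves each end, so after a rotation it is $z\mapsto\bar z$. The arc $Q=\partial\Omega\cap A$ is open and closed in the fixed set. It is therefore one of the two real segments, and we take it to be the positive one.
\end{proof}

Let $g$ be the Green function of $A$, with singularity $-\log|z-t|$. For a finite positive measure $\nu$ on $Q$, let $U^\nu(z)=\int g(z,t)\,d\nu(t)$. Summing the Green function of a strip over the covering $z=e^{x+\ii\theta}$ gives, with $k=\uppi/(2w)$,
\begin{equation}\label{eq:green}
g(e^{x+\ii\theta},e^y)=\frac12\sum_{m\in\mathbb Z}\log\frac{\cosh k(\theta+2\uppi m)+\cos k(x+y)}{\cosh k(\theta+2\uppi m)-\cos k(x-y)}.
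\end{equation}
For $z$ in a compact subset of $A\setminus Q$, $g(z,t)$ is therefore bounded and tends to zero at the ends of $Q$. Bounding the cosines by $1$ shows that, for $r,t\in Q$,
\begin{equation}\label{eq:kstar}
g(-r,t)\le g(-1,1)=\kappa_*:=2\sum_{m=0}^\infty\log\coth\frac{(2m+1)\uppi^2}{4w}.
\end{equation}

\begin{lemma}\label{lem:pot}
Let $\nu\ne0$. Then $U^\nu(re^{\ii\theta})$ is even in $\theta$ and decreasing on $[0,\uppi]$, and $\partial_\theta^2U^\nu>0$ at $\theta=\uppi$. Moreover, $U^\nu(-r)$ is strictly concave in $\log r$ and has a unique maximum.
\end{lemma}

\begin{proof}
Evenness is clear from~\eqref{eq:green}. Let $0\le\theta_1<\theta_2\le\uppi$, and let $z^*$ be the reflection of $z$ in the line through $0$ at angle $(\theta_1+\theta_2)/2$. The points $t\in Q$ and $re^{\ii\theta_1}$ lie in the same open half of $A$. The Green function of that half is $g(z,t)-g(z^*,t)$, and it is positive. This proves monotonicity.

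The harmonic function $\partial_\theta U^\nu$ is thus negative in the upper half of $A$ and zero at $\theta=\uppi$. Hopf's lemma gives $\partial^2_\theta U^\nu>0$ there, and Laplace's equation gives strict concavity in $\log r$. By~\eqref{eq:kstar} and dominated convergence, $U^\nu(-r)\to0$ at both ends.
\end{proof}

\subsection{The stationary distribution as an integral of geometric terms}

Let $\mathcal H$ be the space of exponentially decaying $u:S\to\mathbb R$ for which
\[
\check u(n):=\sum_{i,j}q_{i,j}u(n_1-i,n_2-j)
\]
vanishes on $S_4$. Here $u$ is extended by zero to $\mathbb Z^2$. Put
\begin{align*}
X_u&=\sum_{n_2\in\{-1,0\}}\ \sum_{n_1\ge-1}\check u(n)\rho^{-n_1}\sigma^{-n_2},&\omega_u^+&=X_u\frac{d\rho}{\partial_\sigma P},\\
Y_u&=\sum_{n_1\in\{-1,0\}}\ \sum_{n_2\ge1}\check u(n)\rho^{-n_1}\sigma^{-n_2},&\omega_u^-&=Y_u\frac{d\sigma}{\partial_\rho P}.
\end{align*}
The form $d\rho/\partial_\sigma P=-d\sigma/\partial_\rho P$ is holomorphic on $A$. So $\omega_u^+$ is holomorphic near the outer end of $A$, and $\omega_u^-$ near the inner end. For $f$ holomorphic on $A$, define
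\[
\Lambda_u(f)=\frac1{2\uppi\ii}\int_{\mathcal C^+}f\omega_u^++\frac1{2\uppi\ii}\int_{\mathcal C^-}f\omega_u^-.
\]
The curves are oriented as the border of $A_{a,b}$, that is, counterclockwise in $\rho$ and in $\sigma$, respectively. By Cauchy's theorem, the value is the same for all $(a,b)$ close enough to $(1,1)$.

\begin{lemma}\label{lem:rep}
For $u\in\mathcal H$ the following hold.
\begin{enumerate}[(i)]
\item $u(n)=\Lambda_u(\rho^{n_1}\sigma^{n_2})$ for all $n\in S$.
\item $|\Lambda_u(f)|\le C\|u\|_1\sup_A|f|$, with $C$ independent of $u$ and $f$.
\item If $u(n)=p^n$ with $p\in Q$, then $\Lambda_u(f)=f(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The series $\hat u=\sum u(n)\rho^{-n_1-1}\sigma^{-n_2-1}$ satisfies $P\hat u=X_u+Y_u$. Since $P\ne0$ for $|\rho|=a$, $|\sigma|=b$,
\[
u(n)=\frac1{(2\uppi\ii)^2}\oint_{|\rho|=a}\oint_{|\sigma|=b}\frac{X_u+Y_u}{P}\rho^{n_1}\sigma^{n_2}\,d\sigma\,d\rho.
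\]
As $X_u$ is a polynomial in $\sigma$, its term is integrated in $\sigma$ by taking the residue at the one root of $P$ in $|\sigma|<b$. This gives the integral over $\mathcal C^+$. For $Y_u$, integrate in $\rho$ first.

(ii) On $\mathcal C^+$ we have $|X_u|\le\sum|\check u(n)|a^{-n_1}$, which tends to $\|\check u\|_1\le2|q_{0,0}|\|u\|_1$ as $a\to1$. On $\mathcal E$, $(\partial_\sigma P)^2$ equals the discriminant, which is a polynomial in $\rho$ with simple roots. So $\int_{\mathcal C^+}|d\rho/\partial_\sigma P|$ stays bounded as $a\to1$. The same applies to $\mathcal C^-$.

(iii) Let $p=(\rho_p,\sigma_p)$. Summing geometric series shows that $(\rho-\rho_p)X_u$ and $(\sigma-\sigma_p)Y_u$ are polynomials, and that $X_u+Y_u=P/((\rho-\rho_p)(\sigma-\sigma_p))$. Hence $X_u=-Y_u$ on $\mathcal E$, so $\omega_u^+=\omega_u^-$, and the only possible pole of this form in $A$ is $p$. It is at most simple, because $\rho-\rho_p$ or $\sigma-\sigma_p$ is a local coordinate. By the residue theorem, $\Lambda_u(f)$ is a constant times $f(p)$. By (i) with $n=0$, the constant is $1$.
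\end{proof}

By~\eqref{eq:type} and Lemma~\ref{lem:bias}, the function $n\mapsto\pi(n_1+\ell,n_2+\ell)$ lies in $\mathcal H$. Write $\omega^\pm$ and $\Lambda$ for its forms and its functional.

\begin{lemma}\label{lem:mero}
The forms $\omega^+$ and $\omega^-$ extend meromorphically to $A$.
\end{lemma}

\begin{proof}
Up to a Laurent polynomial, $X_u$ is a combination of the generating functions of rows $\ell$ and $\ell+1$ of $\pi$, with Laurent polynomial coefficients. Since $\sum_iq_{i,-1}\rho^{-i}\not\equiv0$, the balance equations in rows $0$ and $1$ express rows $1$ and $2$ through $\pi_h$. Thus $X_u=f_1\pi_h+f_2$ with $f_1,f_2$ rational.

For $a$ near $1$, $\pi_h$ is holomorphic on the connected part $|\rho|>a$ of $\mathcal E$, which contains an outer collar of $A$. By (F2), $\omega^+$ continues from this collar along every path in $A$. The continuation is single-valued, because the collar carries the fundamental group of $A$. The argument for $\omega^-$ is symmetric.
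\end{proof}

\subsection{The optimal exponent}

For $e^{-w}<r<e^w$, let $Z_r$ consist of the poles of $\omega^+$ in $|z|\ge r$ and the poles of $\omega^-$ in $|z|\le r$. This set is finite. Put
\[
\Sigma_r=\begin{cases}(Z_r\setminus Q)\cup\{-r\},&\text{if }\omega^+\ne\omega^-,\\ Z_r\setminus Q,&\text{if }\omega^+=\omega^-,\end{cases}
\]
and define
\begin{equation}\label{eq:kappa}
\kappa=\sup_{r}\ \sup_{\nu}\ \min_{z\in\Sigma_r}U^\nu(z).
\end{equation}
Here $\nu$ runs over the probability measures on $Q$, and $\min\emptyset=\infty$. The measure $\nu$ will be the limiting distribution of the nodes. Since $g>0$, we have $\kappa>0$. The value of $\kappa$ may depend on $\ell$, but not on $s$, $\beta$ or $M$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Let $\ell=1$, or let $\ell=0$ and $R$ be matched. Then
\[
\lim_{K\to\infty}E_K^{1/K}=\lim_{K\to\infty}\varepsilon_K^{1/K}=e^{-\kappa}<1.
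\]
For each $0<\kappa'<\kappa$ and all large $K$, there is a perturbed walk whose stationary distribution is a $K$-term sum, whose rates are bounded uniformly in $K$, and for which
\[
|\bar{\mathcal F}-\mathcal F|\le\mathcal G(\bar R)\le Ce^{-\kappa'K}\qquad\text{for all }F\text{ with }0\le F(n)\le(1+|n|)^s.
\]
If the generating function of $\pi$ is not rational, then $\kappa\le\kappa_*<\infty$, where $\kappa_*$ is given by~\eqref{eq:kstar} and depends only on the interior rates.
\end{theorem}

The proof takes the next two subsections.

\subsection{Derivation of the upper estimate}

Let $\Theta(n)=p_+^n+p_-^n$, with $p_\pm$ from Lemma~\ref{lem:ann}. Its values at neighboring states have bounded ratios. Moreover,
\begin{equation}\label{eq:theta}
\Theta(n)\le2a^{n_1}b^{n_2}\ \text{ on }S,\qquad\Theta(n)\ge a^{n_1}b^{n_2}\ \text{ on }\partial S.
\end{equation}
Call a sequence of sets $\Gamma_K\subset Q$ \emph{admissible} if $\Gamma_K$ has $K$ points and all $\Gamma_K$ lie in one compact subset of $Q$. For $\ell=1$ we also exclude the finitely many points with $\rho=\rho_0$ or $\sigma=\sigma_0$.

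\begin{lemma}\label{lem:approx}
Let $(\Gamma_K)$ be admissible, and let the uniform distributions on $\Gamma_K$ converge weakly to $\nu$, possibly along a subsequence. Suppose that $U^\nu>\kappa'>0$ on $Z_r\cup\Sigma_r$ for some $r$. Then there is a pair $(a,b)$ such that, for all large $K$ in the sequence, some $K$-term sum $\tilde\pi$ with nodes $\Gamma_K$ satisfies
\begin{equation}\label{eq:approx}
|\pi(n)-\tilde\pi(n)|\le Ce^{-\kappa'K}\Theta(n),\qquad n\in S.
\end{equation}
\end{lemma}

\begin{proof}
Consider $Z_r$, together with the circle $|z|=r$ if $\omega^+\ne\omega^-$. By Lemma~\ref{lem:pot}, $U^\nu>\kappa'$ on this set. By lower semicontinuity, the same holds on a compact neighborhood $N\subset A$ of it. Move $\mathcal C^+$ to a circle just outside $|z|=r$ and $\mathcal C^-$ to one just inside, leaving small loops around the poles that are crossed. If $\omega^+=\omega^-$, use only loops around the poles. In both cases we obtain
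\[
|\Lambda(f)|\le C\max_N|f|.
\]

The Green functions $g_{a,b}$ of $A_{a,b}$ increase to $g$ as $(a,b)\to(1,1)$. So the continuous functions $\int\min(g_{a,b}(z,t),m)\,d\nu(t)$ increase to $U^\nu$ when also $m\to\infty$. By compactness, one of them exceeds $\kappa'$ on all of $N$. Fix such a pair $(a,b)$, with $a>\rho_0$ and $b>\sigma_0$, for which $A_{a,b}$ contains $N$ and the closure of $\bigcup\Gamma_K$. The truncated kernel is jointly continuous, so weak convergence gives, for large $K$,
\[
\sum_{p\in\Gamma_K}g_{a,b}(z,p)\ge\kappa'K,\qquad z\in N.
\]

Give the holomorphic functions on $A$ the norm $\|f\|=\sup_{A_{a,b}}|f|$. If $f$ vanishes on $\Gamma_K$, the maximum principle gives $|f(z)|\le\|f\|\exp(-\sum_pg_{a,b}(z,p))$ on $A_{a,b}$. On the subspace of such $f$, the norm of $\Lambda$ is therefore at most $Ce^{-\kappa'K}$. Extend this restriction by the Hahn--Banach theorem. The extension differs from $\Lambda$ by a functional that vanishes on the subspace, and this is a combination of evaluations at $\Gamma_K$. Hence there are $c_p$ with
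\[
\Big|\Lambda(f)-\sum_{p\in\Gamma_K}c_pf(p)\Big|\le Ce^{-\kappa'K}\|f\|\qquad\text{for all }f.
\]
Take $f=\rho^{n_1-\ell}\sigma^{n_2-\ell}$ and pass to real parts. By Lemma~\ref{lem:rep}(i) and~\eqref{eq:env}, this gives~\eqref{eq:approx} for $n_1,n_2\ge\ell$. For $\ell=0$ the proof is complete.

For $\ell=1$, set $\tilde\pi(0,0)=\pi(0,0)$. Since $\rho_k\ne\rho_0$ for $k\ge1$, we can choose $c_1',\dots,c_K'$ so that $\tilde\pi$ satisfies the balance equations of $R$ at $(m,0)$ for all $m\ge2$. The term in $\rho_0$ solves the homogeneous equation, and we use $c_0'$ to make $\tilde\pi(1,0)=\pi(1,0)$. Then $y(m)=\pi(m,0)-\tilde\pi(m,0)$ satisfies $y(1)=0$, $y(m)\to0$ and
\[
|\mathcal Ty(m)|\le Ce^{-\kappa'K}a^m\quad(m\ge2),\qquad\mathcal Ty(m):=\sum_{i=-1}^1h_{i,0}\,y(m-i).
\]
As $\rho_0<a<1$, the operator $\mathcal T$ multiplies $a^m$ by a negative constant. For large $C'$, both functions $\pm y(m)-C'e^{-\kappa'K}a^m$ thus have a strictly positive image under $\mathcal T$. At a positive maximum the image would be at most zero, since $\sum_ih_{i,0}\le0$. So both are non-positive, which is~\eqref{eq:approx} on the horizontal axis. The vertical axis is symmetric.
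\end{proof}

The sum $\tilde\pi$ may take negative values. However, the envelope $\Theta$ of its error is itself a sum of two terms from $Q$, so two more terms restore positivity.

\begin{proof}[Proof of the upper estimate in Theorem~\ref{thm:main}]
Let $0<\kappa'<\kappa$. Choose $r$ and $\nu$ with $U^\nu>\kappa'$ on $\Sigma_r$. This inequality survives if we restrict $\nu$ to a large compact set, add a small atom at each point of $Z_r\cap Q$, and normalize. Then $U^\nu=\infty$ on $Z_r\cap Q$. Choose admissible sets $\Gamma_K$ with limiting distribution $\nu$. Lemma~\ref{lem:approx} gives $|\pi-\tilde\pi|\le\delta\Theta$ with $\delta=Ce^{-\kappa'K}$.

For a constant $C_1\ge2$, define the $(K+2)$-term sum
\[
\bar\pi=(\tilde\pi+C_1\delta\Theta)/\mathcal Z,
\]
where $\mathcal Z=1+O(\delta)$ makes the total mass $1$. Then $\bar\pi\ge\delta\Theta/\mathcal Z>0$.

On $T$ we have $\psi_\pi\ge0$, because $\pi$ has zero defect, and $|\psi_{\tilde\pi-\pi}|\le C\delta\Theta$. Since $\Theta$ solves the interior balance equation,
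\[
\psi_\Theta(n)=\sum_{m\in\partial S}\Theta(m)q_{n-m}\ge c\,\Theta(n),\qquad n\in T.
\]
The inequality holds because (A2) makes some $q_{i,1}$ and some $q_{1,j}$ positive. So $\psi_{\bar\pi}>0$ for a large $C_1$ that does not depend on $K$.

Finally $e=(\tilde\pi-\pi+C_1\delta\Theta)L/\mathcal Z$, so $|e|\le C\delta\Theta$. By~\eqref{eq:theta}, Theorem~\ref{thm:constr} applies and gives~\eqref{eq:flow}. As $\bar\pi(n)\ge c\delta a^{n_1}b^{n_2}$ on $\partial S$, the new rates are bounded uniformly in $n$ and $K$. Summing~\eqref{eq:flow} gives $E_{K+2}\le\mathcal G(\bar R)\le Ce^{-\kappa'K}$. In particular, $\limsup E_K^{1/K}\le e^{-\kappa}$.
\end{proof}

\subsection{Derivation of the lower estimate}

Now the nodes are arbitrary. They may depend on $K$ and may approach the ends of $Q$.

\begin{lemma}\label{lem:lower}
Every sequence of $K$-term sums $\bar\pi_K$ satisfies $\liminf\|\pi-\bar\pi_K\|_1^{1/K}\ge e^{-\kappa}$.
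\end{lemma}

\begin{proof}
Assume $\kappa<\infty$, fix $\epsilon>0$, and pass to a subsequence that attains the lower limit. Add $\lceil\epsilon K\rceil$ copies of $z=1$ to the nodes of $\bar\pi_K$, and let $\nu_K$ give mass $1/K$ to each entry of this list. Along a further subsequence, $\nu_K$ converges vaguely on $Q$ to a measure $\nu$ with mass in $[\epsilon,1+\epsilon]$. By the remark after~\eqref{eq:green}, the harmonic functions $U_K=U^{\nu_K}$ converge to $U=U^\nu$ locally uniformly on $A\setminus Q$. So do all their derivatives.

There is a holomorphic function $B_K$ on $A$ with
\[
|B_K(z)|=|z|^{\vartheta_K}e^{-KU_K(z)},
\]
where $\vartheta_K\in[0,1)$ is chosen to make it single-valued around the annulus. It vanishes at the nodes and is bounded by $e^w$. Apply Lemma~\ref{lem:rep}(ii) and (iii) to $\pi-\bar\pi_K$, shifted by $(\ell,\ell)$. This gives
\begin{equation}\label{eq:test}
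|\Lambda(B_Kf)|\le C\|\pi-\bar\pi_K\|_1\sup_A|f|.
\end{equation}

Let $r$ maximize $U(-r)$, and let $z_0$ minimize $U$ on $\Sigma_r$. By~\eqref{eq:kappa}, $U(z_0)\le(1+\epsilon)\kappa$. Since $\epsilon$ is arbitrary, it suffices by~\eqref{eq:test} to find uniformly bounded functions $f$ with
\begin{equation}\label{eq:goal}
|\Lambda(B_Kf)|\ge e^{-KU(z_0)-o(K)}.
\end{equation}

\emph{Case 1: $\omega^+=\omega^-$.} Choose a polynomial $f(z)$ such that the only pole of $f\omega^+$ is a simple pole at $z_0$. Then $\Lambda(B_Kf)$ is a fixed non-zero multiple of $B_K(z_0)$, and~\eqref{eq:goal} holds.

\emph{Case 2: $\omega^+\ne\omega^-$ and $U(z_0)<U(-r)$.} By Lemma~\ref{lem:pot}, $|z_0|\ne r$. Suppose $|z_0|>r$; the other case is symmetric. Choose a polynomial $f(z)$ such that $f\omega^-$ has no pole in $|z|\le r$, and the only pole of $f\omega^+$ in $|z|\ge r$ is a simple pole at $z_0$. Move both contours to $|z|=r$. The residue is a fixed non-zero multiple of $B_K(z_0)$. By Lemma~\ref{lem:pot}, the remaining integral is $O(e^{-KU_K(-r)})$, which is exponentially smaller. So~\eqref{eq:goal} holds.

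\emph{Case 3: $\omega^+\ne\omega^-$ and $U(z_0)=U(-r)$.} Choose a polynomial $f_0\ne0$ such that $f_0\omega^+$ has no pole in $|z|\ge r$ and $f_0\omega^-$ has none in $|z|\le r$. Near $|z|=r$ write
\[
f_0\,(\omega^+-\omega^-)=(z+r)^m\chi(z)\frac{dz}z,\qquad m\ge0,\quad\chi\text{ holomorphic},\quad\chi(-r)\ne0.
\]
Let $-r_K$ be the maximum point of $U_K$ on the negative axis. By strict concavity, $r_K\to r$. To prevent cancellation caused by the zero at $-r$, take $f(z)=f_0(z)(r_K^2/z+r)^m$. These functions are uniformly bounded on $A$. For large $K$, move both contours to $|z|=r_K$, where $r_K^2/z=\bar z$. We get
\[
\Lambda(B_Kf)=\frac1{2\uppi}\int_{-\uppi}^{\uppi}B_K(z)\chi(z)|z+r|^{2m}\,d\theta,\qquad z=-r_Ke^{\ii\theta}.
\]
Near $-r$, $U_K$ is the real part of a holomorphic function $G_K$ that is real on the real axis. The gradient of $U_K$ vanishes at $-r_K$. Hence, uniformly in $K$,
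\[
G_K(z)-G_K(-r_K)=\tfrac12\tau_K\theta^2+O(|\theta|^3),
\]
where $\tau_K=\partial_\theta^2U_K(-r_K)$ has a positive limit by Lemma~\ref{lem:pot}. Uniformly for $|\theta|\le K^{-2/5}$, it follows that
\[
B_K(z)\chi(z)=B_K(-r_K)\chi(-r)e^{-K\tau_K\theta^2/2}(1+o(1)).
\]
Since $|z+r|\ge r_K|\sin\theta|$, this range contributes at least $cK^{-m-1/2}|B_K(-r_K)|$ in modulus. By the monotonicity in Lemma~\ref{lem:pot}, the rest of the circle contributes at most $Ce^{-cK^{1/5}}|B_K(-r_K)|$. As $U_K(-r_K)\to U(-r)$, this proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:lower} gives $\liminf\varepsilon_K^{1/K}\ge e^{-\kappa}$. Together with $\varepsilon_K\le2E_K$ and the upper estimate, this yields both limits.

If $\omega^+\ne\omega^-$, then $-r\in\Sigma_r$ for every $r$, and $\kappa\le\kappa_*$ by~\eqref{eq:kstar}. If $\omega^+=\omega^-$, then for $|x|,|y|<1$,
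\[
\sum_{n\in S}\pi(n_1+\ell,n_2+\ell)x^{n_1}y^{n_2}=\Lambda\Big(\frac1{(1-\rho x)(1-\sigma y)}\Big)
\]
is a finite sum of residues, and so it is rational in $(x,y)$. For $\ell=1$, the balance equations on the axes then make $\pi_h$ and $\pi_v$ rational too. Hence the generating function of $\pi$ is rational.
\end{proof}

\subsection{Computation of the coefficients}

The coefficients in Lemma~\ref{lem:approx} are defined through $\pi$. They can be replaced by a least-squares fit of the balance equations near the boundary, in the spirit of the Trefftz method for boundary value problems.

Fix the nodes. Away from the origin, $e$ is a combination of the $\rho_k^{n_1}$ on rows $0$ and $1$, and of the $\sigma_k^{n_2}$ on columns $0$ and $1$. Hence $\mathcal G_2^2$ is a non-negative quadratic form in at most $3K+3$ coefficients. Its entries are finite expressions in the rates, the nodes and the polylogarithms $\mathrm{Li}_{-m}(\rho_k\rho_l)$ and $\mathrm{Li}_{-m}(\sigma_k\sigma_l)$, $0\le m\le2M+4$. Minimizing it subject to $\sum\bar\pi=1$ amounts to solving a finite linear system.

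\begin{corollary}\label{cor:ls}
Under the assumptions of Theorem~\ref{thm:main}, let $(\Gamma_K)$ be admissible. Let $\bar\pi_K$ minimize $\mathcal G_2$ among the $K$-term sums with nodes $\Gamma_K$ and total mass $1$. Then
\[
\limsup_{K\to\infty}\mathcal G_2(\bar\pi_K)^{1/K}<1.
\]
For each $0<\kappa'<\kappa$, there is an admissible sequence with $\mathcal G_2(\bar\pi_K)=O(e^{-\kappa'K})$.
\end{corollary}

\begin{proof}
If $\tilde\pi$ satisfies~\eqref{eq:approx}, then after normalization its defect is at most $Ce^{-\kappa'K}\Theta$. So $\mathcal G_2(\bar\pi_K)\le Ce^{-\kappa'K}$. For the second claim, take the nodes from the proof of the upper estimate.

For the first claim, let the compact set $Q'\subset Q$ contain all nodes. Choose $\kappa'>0$ below the minimum of $g$ on $(Z_1\cup\Sigma_1)\times Q'$. Every subsequence has a further subsequence along which the node distributions converge, and Lemma~\ref{lem:approx} applies to it with this $\kappa'$ and $r=1$.
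\end{proof}

\section{Example: random walk with joint departures}\label{sec:ex}

In the example of~\cite{BG}, two queues each receive jobs at rate $\lambda$ in every state. They are served jointly at rate $q_{-1,-1}=\mu$, and singly at rate $h_{-1,0}=v_{0,-1}=\eta\mu$ when the other queue is empty. Let $0<\lambda<\mu$ and $0<\eta<1$. The walk is matched. It satisfies (A1)--(A3), because $d_1=d_2=\lambda-\mu$ and $d_1d_2^h-d_2d_1^h=(\lambda-\mu)\eta\mu<0$. We take $\ell=0$, so the sums are exactly those of~\cite{BG}. Here
\[
P=\mu\rho^2\sigma^2-(2\lambda+\mu)\rho\sigma+\lambda\rho+\lambda\sigma.
\]
For $\eta=1/2$, $\pi$ is a single term with node $(\rho_*,\rho_*)$, where $\mu\rho_*(1+\rho_*)=2\lambda$; see~\cite{BG,GBO}.

\begin{theorem}
For every $\eta\in(0,1)$ with $\eta\ne1/2$,
\[
\kappa=2\sum_{m=0}^\infty\log\coth\frac{(2m+1)\uppi^2}{4w},\qquad\log\frac\mu\lambda\le w\le\log\Big(\frac\mu\lambda+4\Big).
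\]
In particular, $\kappa$ does not depend on $\eta$.
\end{theorem}

\begin{proof}
Exchanging $\rho$ and $\sigma$ is a conformal involution of $A$ that swaps the ends and preserves $Q$. So it is $z\mapsto1/z$, and its fixed points $z=1$ and $z=-1$ are $(\rho_*,\rho_*)$ and $(0,0)$. The latter is the only zero of $\rho$ and of $\sigma$ in $A$, and it is simple for both. The smaller root of $P(1,\cdot)$ is $\lambda/\mu$. So~\eqref{eq:env} and the maximum principle give $|\rho\sigma|<\lambda/\mu$ on $A$.

We first locate the poles. For $(\rho,\sigma)\in A\setminus\{(0,0)\}$, the other root of $P(\rho,\cdot)$ is $\sigma'=\lambda/(\mu\rho\sigma)$, and $|\sigma'|>1$. Let $\gamma_h=\sum h_{i,j}\rho^{-i}(\sigma')^{-j}$, and define $\gamma_v$ and $\gamma_r$ likewise. The transform of $\pi L=0$ at $(\rho,\sigma')$ reads
\[
\gamma_h\pi_h(\rho)+\gamma_v\pi_v(\sigma')+\gamma_r\pi(0,0)=0.
\]
It holds near the outer end and continues $\pi_h$ to $A\setminus\{(0,0)\}$. In the proof of Lemma~\ref{lem:mero}, $f_1$ and $f_2$ are now Laurent polynomials, since $\sum_iq_{i,-1}\rho^{-i}=\mu\rho$. So a pole of $\omega^+$ other than $(0,0)$ is a zero of $\gamma_h$.

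Using $P=0$, we find $\gamma_h=\mu(1-\rho\sigma')-\eta\mu(1-\rho)$. At a zero, $t:=\rho\sigma'$ equals $1-\eta+\eta\rho$. Substituting in $P(\rho,\sigma')=0$ and dividing by $(1-\rho)t$ gives
\[
\frac\lambda\rho-\frac{\lambda(1-\eta)}t-\mu\eta=0.
\]
After multiplication by $\rho t$, this is a quadratic in $\rho$ with leading coefficient $-\mu\eta^2$ and constant term $\lambda(1-\eta)$. It has one negative and one positive root. At the negative root the equation forces $t<0$, so $\sigma'=\eta+(1-\eta)/\rho\in(0,\eta)$, contrary to $|\sigma'|>1$. At the positive root, $\sigma'$ and $\sigma$ are positive. Hence, apart from $z=-1$, there is at most one possible pole $p$ of $\omega^+$, and it lies on $Q$. For $\omega^-$, the same holds with the mirror image of $p$.

Suppose that $\omega^+=\omega^-$. If there were no pole on $Q$, Lemma~\ref{lem:rep}(i) would give $\pi(n)=0$ for large $|n|$. So $p$ is a pole and equals its mirror image, that is, $p=(\rho_*,\rho_*)$. Then
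\[
1-\eta(1-\rho_*)=\frac{\lambda}{\mu\rho_*}=\frac{1+\rho_*}2,
\]
which means $\eta=1/2$. For $\eta\ne1/2$ we therefore have $\omega^+\ne\omega^-$ and $\Sigma_1=\{-1\}$. The point mass at $z=1$ gives $\kappa\ge\kappa_*$, and~\eqref{eq:kstar} gives equality.

It remains to bound $w$. The function $\rho/\sigma$ is holomorphic and has no zero on $A$. Along $\mathcal C^+$, $\rho$ winds once around $0$. By the argument principle $\sigma$ does not wind there, since it has one zero and winds once along $\mathcal C^-$. So the mean of $\log|\rho/\sigma|$ over $|z|=r$ is $\log r$ plus a constant, which is zero by symmetry. From $|\rho\sigma|<\lambda/\mu$ and $P=0$,
\[
\frac\mu\lambda|\rho|^2\le\Big|\frac\rho\sigma\Big|=\Big|\Big(2+\frac\mu\lambda\Big)\rho-1-\frac\mu\lambda\rho^2\sigma\Big|\le\frac\mu\lambda+4.
\]
Now let $r\to e^w$, so that $|\rho|\to1$.
\end{proof}

In the experiments of~\cite{BG} with $\eta>1/2$, the two-term inhomogeneous bound was worse than the product-form bound. With enough well-chosen terms, inhomogeneous perturbation gives an arbitrarily small bound for every $\eta\in(0,1)$. The proof also shows where to put the nodes. The optimal rate is approached by placing all but a small fraction of them near the product-form point $(\rho_*,\rho_*)$, and the rest near the poles on $Q$.

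\section{Discussion}\label{sec:disc}

Under (A1)--(A3), inhomogeneous boundary perturbation approximates the stationary performance to any accuracy, and~\eqref{eq:kappa} gives its exact exponential rate. If $\kappa<\infty$, the least number of terms for an error bound $\epsilon$ is $(1+o(1))\kappa^{-1}\log(1/\epsilon)$ as $\epsilon\to0$.

The result is asymptotic for a fixed walk. The constants are not explicit, and in general the evaluation of $\kappa$ requires the poles of $\omega^\pm$. A numerical error bound still needs a value of $\beta$, for instance from~\cite{BG19,GBO}. The lower estimate concerns all rewards at once, since the error for a single reward may vanish by accident. We do not claim that the method is faster than truncation~\cite{MSK}.

Under (A2), assumption (A3) cannot be dropped, because $Q$ is empty when $d=0$. Walks that violate (A2), such as those of the compensation approach~\cite{AWZ}, are not covered. It also remains open how much the exponent improves if complex nodes are allowed.

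\end{document}
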